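\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Rl}{\mathrm{Ric}^{\mathrm{lin}}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title[A threshold for coarse Ricci flow]{A sharp threshold for a coarse Ricci flow on submanifolds of Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

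\begin{abstract}
Ache and Warren approximate the Ricci curvature of a closed submanifold $\Sigma^d\subset\R^N$ by iterating the Gaussian Laplacians $L_t^\alpha$ of Coifman and Lafon. We let the squared distances between $n$ independent samples of a smooth positive density on $\Sigma$ evolve by this coarse Ricci curvature, with the test functions replaced by their linear parts and with $t=n^{-\gamma}$, $0<\gamma<1/(d+4)$. The outcome is decided by an explicit universal constant $\alpha_c\approx1.2045$. For $\alpha>\alpha_c$ the flow converges almost surely to Hamilton's Ricci flow, modulo diffeomorphisms, on every compact time interval before the first singularity. Edges of initial length at most $\sqrt t$ are then correct to relative error $O(t)$. For $\alpha<\alpha_c$, and thus for all the customary values $0\le\alpha\le1$, with probability tending to one some such edge changes by a fixed proportion within time $O(t\log n)$.
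\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Belkin and Niyogi \cite{BN08} proved that the Laplace--Beltrami operator of a submanifold of Euclidean space can be recovered from a sample by means of a Gaussian kernel of variance $t$. Coifman and Lafon \cite{CL06} introduced the normalizations $L_t^\alpha$, $0\le\alpha\le1$, of which $\alpha=1$ removes the sampling density from the limit. In \cite{AW2}, Ache and Warren showed that the iterated Carr\'e du Champ of these operators also converges. This approximates their coarse Ricci curvature \cite{AW1}, and in \cite{AW} they used it to estimate the Ricci tensor from a point cloud.

Coarse Ricci curvature is a function of pairs of points, so it can serve as a velocity for the matrix of squared distances. Experiments with such a ``coarse Ricci flow'', which clustered small data sets, are reported in \cite[Section 1.1]{AW}. The question we address is whether a flow of this kind approximates the Ricci flow of Hamilton \cite{Ham82}.

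An answer has two parts. The first is consistency, meaning that on smooth data the velocity is close to $-2\Ric$. This is essentially the subject of \cite{AW2}. The second is stability. The velocity has Lipschitz constant of order $1/t$, so an error could be amplified by $e^{C/t}$ in unit time, and no polynomial rate of consistency excludes this.

We decide the question for the flow in Definition \ref{def:flow}. It uses the operators $L_t^\alpha$ and the form $\Gamma_2$ of \cite{AW2} unchanged, and it replaces each test function by its linear part. This replacement plays the role of the principal component analysis in \cite{AW}. We find a constant $\alpha_c\approx1.2045$, the same for all submanifolds, dimensions and densities, with the following property. For independent samples and suitable polynomial bandwidths, the short edges follow the Ricci flow up to any time before its first singularity if $\alpha>\alpha_c$ (Theorem \ref{thm:conv}). They leave it almost immediately if $\alpha<\alpha_c$ (Theorem \ref{thm:inst}). In particular $\alpha=1$, the value for which the formal limit is exactly Hamilton's equation, is unstable. One has to correct for the density by more than consistency requires.

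There are several other discrete Ricci flows. On graphs, they have been defined from transport curvature \cite{Oll09} and from Bakry--\'Emery curvature \cite{CKL}, and the transport curvature of a sample is consistent at a fixed time \cite{GW}. Gigli and Mantegazza \cite{GM14} used the heat kernel to construct a flow tangent to the Ricci flow. On triangulations there are piecewise flat flows \cite{MMAGY}, whose stability is studied in \cite{Con}. Approximation of the smooth flow by finite elements and by circle packings on surfaces is treated in the recent papers \cite{GGL,CP}. These works do not give convergence of a flow on a random sample. The flow considered here uses no mesh, charts or tangent planes, and its input is a distance matrix together with the numbers $t$ and $\alpha$.

For convergence we follow Strang \cite{Str64}: we construct a very accurate approximate solution and prove that the linearization around it is stable. Two observations make this possible. First, in flat space $\Gamma_2(L,\ell,\cdot)$ vanishes for linear $\ell$, and this lets us compute the linearization at every frequency. It is triangular. One of its eigenvalues, belonging to compression waves of wavelength comparable to $\sqrt t$, changes sign at $\alpha_c$. Second, shear waves are damped only at sixth order, which is too weak to absorb a general first order error. On shear waves, however, the leading first order error vanishes, because the limiting equation is invariant under diffeomorphisms that preserve the sampling measure. The next error is exactly small enough to be absorbed. For instability we show that sampling noise excites the growing waves, and we pass to the nonlinear flow by a bootstrap of the kind used in \cite{GS95,Gre00}.

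The paper is organized as follows. Section \ref{prelim} defines the flow and states the results. Section \ref{bias} contains the expansions and the sampling estimate, and Section \ref{linear} describes the linearized flow. Theorem \ref{thm:conv} is proved in Section \ref{convergence} and Theorem \ref{thm:inst} in Section \ref{instability}. Appendix \ref{appA} evaluates the Gaussian integrals that determine $\alpha_c$, and Appendix \ref{appB} proves the stability lemma.

\section{Preliminaries and statement of results}\label{prelim}

Throughout, $\Sigma^d\subset\R^N$, $d\geq1$, is a smooth, closed, connected, embedded submanifold, and $\mu$ is a probability measure on $\Sigma$ with smooth positive density. The points $x_1,x_2,\dots$ are independent with law $\mu$, and $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$. We write $t$ for the bandwidth, $h=\sqrt t$, and $s$ for the time of the flow. The tangential part of a vector $\eta$ is $\eta^\top$.

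\subsection{Iterated Carr\'e du Champ}
Let $\nu$ be a finite measure, and let $D$ be a symmetric function of two points that vanishes on the diagonal. We think of $D$ as a squared distance. For $t>0$ and $\alpha\in\R$ put
\begin{gather*}
\theta(x)=\int e^{-\frac{D(x,y)}{2t}}d\nu(y),\qquad
p(x,dy)=\frac{e^{-\frac{D(x,y)}{2t}}\theta(y)^{-\alpha}d\nu(y)}{\int e^{-\frac{D(x,z)}{2t}}\theta(z)^{-\alpha}d\nu(z)},\\
Lf(x)=L_t^\alpha f(x)=\frac2t\int\big(f(y)-f(x)\big)\,p(x,dy).
\end{gather*}
The Carr\'e du Champ and its iterate \cite{BE85} are
\begin{align*}
\Gamma(L,u,v)&=\tfrac12\big(L(uv)-uLv-vLu\big),\\
\Gamma_2(L,u,v)&=\tfrac12\big(L\Gamma(L,u,v)-\Gamma(L,Lu,v)-\Gamma(L,u,Lv)\big).
\end{align*}
Thus $\Gamma(L,u,v)(x)=t^{-1}\int(u(y)-u(x))(v(y)-v(x))\,p(x,dy)$.

\subsection{Coarse Ricci flow}
The coarse Ricci curvature of \cite{AW1,AW2} is $\Gamma_2(L,f_{x,y},f_{x,y})(x)$, where
\[
f_{x,y}(z)=\tfrac12\big(D(x,y)-D(y,z)+D(z,x)\big).
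\]
By Bochner's formula its limit contains $|\nabla^2f_{x,y}|^2$ as well as the Ricci curvature. This term is negligible only as $y\to x$. On the unit circle, for example, it equals $\|x-y\|^4/4$. Since a flow moves all pairs, we remove the term by linearizing $f_{x,y}$ in $y$. A superscript $0$ will mark objects formed from the same measure and from $D^0(x,y)=\|x-y\|^2$.

\begin{definition}\label{def:flow}
Put
\[
\ell_{x,y}(z)=\Gamma(L^0,f^0_{x,y},f_{x,z})(x),\qquad
\Rl_D(x,y)=\Gamma_2(L,\ell_{x,y},\ell_{x,y})(x).
\]
The coarse Ricci flow of the sample is the solution $D_s$ of
\begin{equation}\label{flow}
\partial_sD(x,y)=-\Rl_D(x,y)-\Rl_D(y,x),\qquad D|_{s=0}=D^0,
\end{equation}
where $\nu=\mu_n$ and $x,y\in\{x_1,\dots,x_n\}$.
\end{definition}

This is a smooth system of ordinary differential equations. Since $f_{x,z}(w)=f_{x,w}(z)$, the function $\ell_{x,y}$ is the kernel estimate of the derivative of $w\mapsto f_{x,w}$ at $x$ in the direction $y-x$. At $s=0$ it equals $\langle C_x(y-x),\cdot-x\rangle$, where $C_x=t^{-1}\int(w-x)\otimes(w-x)\,p^0(x,dw)$ approximates the projection onto $T_x\Sigma$.

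\subsection{The limiting equation}
For a metric $g$ on $\Sigma$, define $\vartheta$ by $\mu=e^{-\vartheta}\vol_g$ and put
\[
\Ric_\alpha(g)=\Ric_g+2(1-\alpha)\nabla^2_g\vartheta.
\]
Let $\tilde g(s)$, $0\le s<T_{\max}$, be the maximal Ricci flow starting at the induced metric.

\begin{lemma}\label{lem:limit}
If $\alpha>1$, there is a smooth family of diffeomorphisms $\psi_s$, with $\psi_0=\mathrm{id}$, such that $g(s)=\psi_s^*\tilde g(s)$ solves
\begin{equation}\label{limit}
\partial_sg=-2\Ric_\alpha(g),\qquad 0\le s<T_{\max}.
\end{equation}
\end{lemma}

\begin{proof}
Solve the linear heat equation $\partial_s\varrho=2(\alpha-1)\Delta_{\tilde g}\varrho+\mathrm{Scal}_{\tilde g}\,\varrho$ with $\varrho(0)\vol_{\tilde g(0)}=\mu$. The solution is positive. Let $\psi_s$ be the flow of $X=-2(\alpha-1)\nabla\log\varrho$. Then $(\partial_s+\cL_X)(\varrho\,\vol_{\tilde g})=0$, so $\psi_s^*(\varrho\,\vol_{\tilde g})=\mu$ and $\vartheta=-\log\varrho\circ\psi_s$. Hence $\partial_sg=-2\Ric_g+4(\alpha-1)\nabla^2\vartheta$.
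\end{proof}

For $\alpha=1/2$, equation \eqref{limit} is Perelman's gradient flow \cite{Per02}, and the argument above is his change of gauge.

\subsection{Statement of Results}
For $\kappa>0$ write $q=e^{-\kappa/2}$, and define
\begin{equation}\label{alphac}
\varphi(\kappa)=\frac{4+(1+q)(1-\kappa)-4\kappa^{-1}\sinh(\kappa/2)}{(1+q)(1+q-\kappa q)},
\qquad \alpha_c=\max_{\kappa>0}\varphi(\kappa).
\end{equation}
We prove in Appendix \ref{appA} that $1.19<\alpha_c<3/2$. Numerically $\alpha_c\approx1.2045$, attained near $\kappa=0.84$.

\begin{theorem}\label{thm:conv}
Let $\alpha>\alpha_c$, $T<T_{\max}$, and $t=n^{-\gamma}$ with $0<\gamma<1/(d+4)$. Let $g(s)$ be as in Lemma \ref{lem:limit}. There is a constant $C$ such that almost surely, for all large $n$, the flow \eqref{flow} exists on $[0,T]$ and
\begin{align}
\big|D_s(x,y)-d^2_{g(s)}(x,y)\big|&\le Ct\,d^2_{g(s)}(x,y),\label{convD}\\
\big|\Rl_{D_s}(x,y)-\Ric_\alpha(g(s))_x(v,v)\big|&\le C\varepsilon_n\|x-y\|^2\label{convR}
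\end{align}
for all $s\in[0,T]$ and all sample points with $\|x-y\|\le\sqrt t$. Here $v=(y-x)^\top\in T_x\Sigma$ and $\varepsilon_n=t+(nt^{d+4})^{-1/2}\log n\to0$.
\end{theorem}

\begin{corollary}\label{cor:GH}
With the hypotheses of Theorem \ref{thm:conv}, join sample points with $\|x-y\|\le\sqrt t$ by an edge of length $\sqrt{D_s(x,y)}$. Almost surely the sample, with the resulting path metric, converges to $(\Sigma,\tilde g(s))$ in the Gromov--Hausdorff sense, uniformly for $s\in[0,T]$.
\end{corollary}

The condition on $\alpha$ is sharp on every submanifold and for every density.

\begin{theorem}\label{thm:inst}
Let $\alpha<\alpha_c$ and $t=n^{-\gamma}$ with $0<\gamma<2/d$. There are $\omega>0$, depending only on $\alpha$, and $\delta>0$, independent of $n$, such that the following holds with probability tending to one. The flow \eqref{flow} exists up to a time
\[
s_n=\Big(\frac{2-\gamma d}{4\omega}+o(1)\Big)\,t\log n,
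\]
and there are sample points with $0<\|x-y\|\le\sqrt t$ and
\[
\big|D_{s_n}(x,y)-\|x-y\|^2\big|\ge\delta\|x-y\|^2.
\]
\end{theorem}

Since $s_n\to0$, estimate \eqref{convD} then fails for every continuous family of metrics starting at the induced one, even with $Ct$ replaced by $o(1)$. We make no assertion about $\alpha=\alpha_c$, or about weaker notions of convergence when $\alpha<\alpha_c$.

\section{Bias Error Estimates}\label{bias}

\subsection{The flow as an equation for matrices}
For a field $G$ of symmetric bilinear forms on $\R^N$, defined along $\Sigma$, put
\[
D_G(x,y)=\tfrac12\big(G(x)+G(y)\big)(y-x,y-x).
\]
Distances of this form appear in \cite{SC08}. With $L$ and $f$ formed from $D_G$ and $\nu$, and with $\eta,\eta'\in\R^N$, define
\begin{equation}\label{defR}
\begin{aligned}
\ell_x^\eta(z)&=\frac1t\int\langle\eta,w-x\rangle f_{x,z}(w)\,p^0(x,dw),\\
R_t(G,\nu)(x)(\eta,\eta')&=\Gamma_2(L,\ell_x^\eta,\ell_x^{\eta'})(x).
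\end{aligned}
\end{equation}
Then $\Rl_{D_G}(x,y)=R_t(G,\nu)(x)(y-x,y-x)$. These formulas make sense at every $x\in\Sigma$, even if $\nu=\mu_n$. If $G$ solves
\begin{equation}\label{Gflow}
\partial_sG=-2R_t(G,\mu_n),\qquad G(0)=I,
\end{equation}
on all of $\Sigma$, then the restriction of $D_G$ to the sample is the solution of \eqref{flow}. From now on we study \eqref{Gflow}.

Split the bundle of symmetric forms as $E^\top\oplus E^\perp$. Here $E^\top=S^2T^*\Sigma$ consists of the forms that annihilate normal vectors, and $E^\perp$ of those that vanish on $T\Sigma\times T\Sigma$. We write $G=G^\top+G^\perp$.

\subsection{Expansions}
The next proposition is a version, to all orders and with parameters, of the expansion in \cite{AW2}.

\begin{proposition}\label{prop:bias}
Let $G$ be positive definite and smooth in $x$, in $t\ge0$, and in any further parameters. Put $g=G^\top|_{t=0}$ and take $\nu=\mu$. Then $\ell_x^\eta(z)$ and $R_t(G,\mu)$ extend smoothly to $t=0$. At $t=0$ the function $\ell_x^\eta$ depends only on $\eta^\top$, and
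\begin{equation}\label{t0}
\ell_x^\eta(z)=g(\eta^\top,\exp_x^{-1}z)+O(\|z-x\|^3),\qquad R_0(G,\mu)=\Ric_\alpha(g)\in E^\top,
\end{equation}
where $\exp$ is the exponential map of $g$.
\end{proposition}

\begin{proof}
We claim that $t^{-d/2}\int e^{-D_G(x,y)/2t}\phi\,d\mu(y)$ is smooth up to $t=0$ whenever $\phi$ is smooth in all the variables. Since $D_G\ge c\|x-y\|^2$, points $y$ away from $x$ contribute a smooth function that vanishes to infinite order at $t=0$. Near $x$, the Morse lemma with parameters gives coordinates $\zeta$ in which $D_G(x,\cdot)=|\zeta|^2$. The local contribution is then a constant times $e^{t\Delta/2}\tilde\phi(0)$, where $\tilde\phi\in C_c^\infty(\R^d)$ depends smoothly on all parameters. This proves the claim. Consequently $L$, and hence $\Gamma$ and $\Gamma_2$, take smooth families to families that are smooth up to $t=0$.

At $t=0$ the function $D_G-d_g^2$ is $O(\|x-y\|^3)$. It is also symmetric, so it is even in $v$ in the coordinates $(\exp_o(-v/2),\exp_o(v/2))$. Therefore
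\begin{equation}\label{fourth}
D_G(x,y)=d_g^2(x,y)+O(\|x-y\|^4)\qquad\text{at }t=0.
\end{equation}
It follows that $\theta=(2\pi t)^{d/2}e^{-\vartheta}(1+O(t))$. In the coordinates $y=\exp_x(h\zeta)$, the measure $p(x,dy)$ is, to first order in $h$, the standard Gaussian times $1-h(1-\alpha)\,d\vartheta(\zeta)$. So at $t=0$ we have $L=\Delta_g-2(1-\alpha)\langle\nabla\vartheta,\nabla\,\cdot\,\rangle_g$.

The same applies to $L^0$, and gives
\[
\ell_x^\eta(z)|_{t=0}=(df_{x,z})_x(\eta^\top)=-\tfrac12\,d\big(D_G(\cdot,z)\big)_x(\eta^\top).
\]
With \eqref{fourth} this is the first formula in \eqref{t0}. Thus $\ell_x^\eta$ has gradient $\eta^\top$ and zero Hessian at $x$, and the weighted Bochner formula gives the second.
\end{proof}

Let $\cA_0$ be the linearization of $g\mapsto-2\Ric_\alpha(g)$, with $\mu$ fixed. The tensor $\Ric_\alpha$ is natural in the pair $(g,\mu)$. Varying $\mu$ by $\cL_W\mu=(\dv_\mu W)\mu$ varies $\vartheta$ by $-\dv_\mu W$. Hence, for every vector field $W$,
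\begin{equation}\label{gauge}
\cA_0(\cL_Wg)=-2\cL_W\Ric_\alpha(g)+4(\alpha-1)\nabla^2\dv_\mu W.
\end{equation}

\begin{lemma}\label{lem:approx}
Let $\alpha>1$ and $T<T_{\max}$. Let $G_*(s)$ be the orthogonal sum of $g(s)$ on $T\Sigma$ and the Euclidean form on the normal bundle. For every $J$ there is a smooth family $\bar G=G_*+\sum_{j=1}^Jt^jG_j(s)$ on $[0,T]$ with $\bar G(0)=I$ and
\[
\partial_s\bar G+2R_t(\bar G,\mu)=O(t^{J+1})\quad\text{in every }C^l(\Sigma).
\]
\end{lemma}

\begin{proof}
The case $J=0$ is Proposition \ref{prop:bias}. Suppose the residual is $-t^jF+O(t^{j+1})$. Adding $t^jG_j$ changes it by $t^j(\partial_sG_j-\cA_0G_j^\top)+O(t^{j+1})$. We take $G_j^\perp=\int_0^sF^\perp$, and it remains to solve
\[
\partial_sA=\cA_0A+F^\top,\qquad A(0)=0.
\]
We use DeTurck's device \cite{DeT83}. Since $-2\Ric_\alpha=-2\Ric+\cL_Xg$ with $X=2(\alpha-1)\nabla\vartheta$, we have
\[
\cA_0A=\Delta_LA+\cL_XA+\cL_{Y(A)}g,
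\]
where $\Delta_L$ is the Lichnerowicz Laplacian and $Y$ is a first order linear operator. With zero initial data, solve in turn
\begin{align*}
\partial_sA'&=\Delta_LA'+\cL_XA'+F^\top,\\
\partial_s\phi&=2(\alpha-1)\dv_\mu\nabla\phi+\dv_\mu Y(A'),\\
\partial_sW&=2(\alpha-1)\nabla\phi+Y(A').
\end{align*}
The first two equations are strictly parabolic. Since $\mu$ does not depend on $s$, we have $\dv_\mu W=\phi$. By \eqref{gauge} and \eqref{limit}, $A=A'+\cL_Wg$ is the required solution.
\end{proof}

\subsection{Estimates at scale $\sqrt t$}
Transport functions and measures to the dilated manifold $\Sigma_h=h^{-1}\Sigma$. Put $\hat\nu=h^{-d}\nu$ and
\[
\cF(G,\hat\nu)=-2tR_t(G,\nu).
\]
By scaling, $\cF$ is $-2R_1$ computed on $\Sigma_h$. For a multi-index $\beta$, define on $\Sigma_h$
\[
\cK^G_\beta\phi(x)=\int e^{-D_G(x,y)/2}(y-x)^\beta\phi(y)\,d\hat\nu(y).
\]

\begin{remark}\label{rem:structure}
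\emph{The function $\ell_x^\eta(z)$ is a polynomial in $z-x$ and the entries of $G(z)$, with coefficients depending on $x$. In $\Gamma_2$ the point $z$ is reached from $x$ in at most two steps, and $z-x$ is the sum of these steps. Therefore $\cF$ is obtained from the entries of $G$ by a fixed finite sequence of the following operations: linear combinations, products, the operators $\cK_\beta^G$ and $\cK^I_\beta$, and real powers of the normalizing functions in $p$ and $p^0$.}
\end{remark}

Cover $\Sigma_h$ by unit balls with bounded overlap, indexed by their centers $a$. Take a subordinate partition of unity $\chi_a$ with derivatives bounded uniformly in $h$. Fix an even integer $m>d/2+1$, and identify measures with distributions by means of $\hat\mu$. For $*\in\{2,\infty\}$ put
\[
\|u\|_*=\big\|\big(\|\chi_au\|_{H^m(\Sigma_h)}\big)_a\big\|_{\ell^*},\qquad
\|w\|^-_*=\big\|\big(\|\chi_aw\|_{H^{-m}(\Sigma_h)}\big)_a\big\|_{\ell^*}.
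\]
Call these spaces $H_*$ and $H_*^-$. Note that $\|u\|_{C^1(\Sigma_h)}\le C\|u\|_\infty\le C\|u\|_2$. For a pair $V=(u,w)$ write $\|V\|_*=\|u\|_*+\|w\|_*^-$. From here on, constants are independent of small $h$.

\begin{lemma}\label{lem:tame}
Let $\bar G$ be uniformly positive definite and bounded in $C^m(\Sigma)$. Then $\cF$ is of class $C^2$ on a ball of fixed radius about $(\bar G,\hat\mu)$ in $H_\infty\times H_\infty^-$. On this ball, for $*\in\{2,\infty\}$,
\[
\|d\cF[V]\|_*\le C\|V\|_*,\qquad\|d^2\cF[V,V']\|_*\le C\|V\|_*\|V'\|_\infty.
\]
\end{lemma}

\begin{proof}
These bounds, together with boundedness in $H_\infty$, are preserved under composition. So it suffices to consider the operations in Remark \ref{rem:structure}. Products are allowed because $H^m$ of a unit ball is an algebra. Powers are allowed because the normalizing functions are bounded below at $(\bar G,\hat\mu)$, and hence on a small ball.

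With $v=y-x$, the kernel of $\cK_\beta^G$ is
\[
v^\beta\,e^{-G(x)(v,v)/4}\,e^{-G(y)(v,v)/4}.
\]
Each exponential is smooth in one variable with values in $H^m$ in the other. Since $G\ge cI$, the norm of the kernel in $H^m\otimes H^m$ over the balls at $a$ and $b$ is at most $Ce^{-c\|a-b\|^2}$. Thus
\[
\|\chi_a\cK_\beta^G\phi\|_{H^m}\le C\sum_be^{-c\|a-b\|^2}\|\chi_b\phi\hat\nu\|_{H^{-m}}.
\]
The expression is linear in $\phi$ and in $\hat\nu$, and $H^{-m}$ is locally a module over $H^m$. A derivative in $G$ in the direction $u$ multiplies the kernel by $-\frac14(u(x)+u(y))(v,v)$. The bounds now follow from Schur's test, because $\sum_be^{-c\|a-b\|^2}\le C$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $t=n^{-\gamma}$ with $0<\gamma<2/d$. Put $w_n=\hat\mu_n-\hat\mu$ and $\sigma=(nh^d)^{-1/2}$. Almost surely, for all large $n$,
\[
\|w_n\|^-_\infty\le\sigma\log n,\qquad\|w_n\|_2^-\le C(nt^d)^{-1/2}\log n,
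\]
and every point of $\Sigma$ is within $o(h)$ of the sample.
\end{lemma}

\begin{proof}
We use Bernstein's inequality in Hilbert space \cite{Pin94}: if $Y_i$ are independent and centered, $\|Y_i\|\le b$ and $\mathbb E\|Y_i\|^2\le v$, then
\[
\mathbb P\Big(\Big\|\sum_{i\le n}Y_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2nv+2br}\Big).
\]
Apply it to the centered variables $\chi_a(\delta_{x_i}-\mu)\in H^{-m}(\Sigma_h)$, with $b=C$, $v=Ch^d$ and $r=(nh^d)^{1/2}\log n$. The right side is at most $2e^{-c\log^2n}$. There are $O(h^{-d})$ centers $a$, so the first bound follows by Borel--Cantelli, and it implies the second. Finally, a ball of radius $(n^{-1}\log^2n)^{1/d}=o(h)$ in $\Sigma$ misses the sample with probability at most $e^{-c\log^2n}$. A union bound over a net gives the last assertion.
\end{proof}

\subsection{Summary of notation}\mbox{}

\begin{center}
\begin{tabular}{|c|l|}\hline
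Notation & Meaning\\\hline
$t$, $h$, $s$ & bandwidth, $\sqrt t$, time of the flow\\
$R_t(G,\nu)$ & coarse Ricci curvature as a matrix, see \eqref{defR}\\
$\cF$ & $-2tR_t$, regarded on $\Sigma_h=h^{-1}\Sigma$\\
$\cA_0$ & linearization of $-2\Ric_\alpha$\\
$\|\cdot\|_2$, $\|\cdot\|_\infty$ & global and uniformly local $H^m$ norms on $\Sigma_h$\\
$w_n$, $\sigma$ & sampling error and its local size\\
$k$, $\kappa$, $q$ & frequency on $\Sigma_h$, $|k|_g^2$, $e^{-\kappa/2}$\\\hline
\end{tabular}
\end{center}

\section{The linearized flow}\label{linear}

By an \emph{$h$-operator} we mean a semiclassical pseudodifferential operator on $\Sigma$. In charts, up to a smoothing operator of size $O(h^\infty)$, it has the form
\[
u\mapsto(2\pi h)^{-d}\iint e^{i(x-y)\cdot k/h}a(x,k;h)u(y)\,dy\,dk,\qquad a\sim\sum_{j\ge0}h^ja_j(x,k).
\]
We require the expansion to hold in the space of symbols that are the sum of a smooth function of $x$ and a Schwartz function of $k$ depending smoothly on $x$. Such operators are closed under composition, and their principal symbols $a_0$ multiply \cite[Chapters 4 and 14]{Zwo12}. We always use local frames adapted to $E^\top\oplus E^\perp$.

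For $A\in E^\top$ and a covector $k$, with contractions taken in $g$, put
\begin{equation}\label{M}
\begin{aligned}
M(k)A={}&(1-q^2)A-q\,(k\otimes Ak+Ak\otimes k)\\
&+\frac{q(1+q)}2\Big[\big(\alpha(1+q)-1\big)\tr A+(1-\alpha q)A(k,k)\Big]k\otimes k,\\
b(k)={}&-2q(1+q)(1-\alpha q)\,k\otimes k.
\end{aligned}
\end{equation}
Extend $M$ by zero on $E^\perp$.

\begin{proposition}\label{prop:lin}
Let $\bar G$ be positive definite and smooth in $(t,s,x)$ up to $t=0$, and put $g=\bar G^\top|_{t=0}$. Let $P$ and $B$ be the derivatives of $\cF$ at $(\bar G,\hat\mu)$ in $G$ and in $\hat\nu$. The following hold uniformly for $s$ in compact intervals.
\begin{enumerate}
\item $P$ and $B$ are $h$-operators, and $B$ has Schwartz symbol.
\item Their principal symbols are $-M$ and $b$.
\item For each smooth $u$, $\ t^{-1}Pu=\cA_0u^\top+O(t)$ in $C^\infty(\Sigma)$.
\item The terms $a_0$ and $a_1$ in the symbol of $P$ take values in $E^\top$.
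\end{enumerate}
\end{proposition}

\begin{proof}
(1) In a chart of $\Sigma$, with embedding $\iota$ and a cutoff $\chi$, the operator $\cK_\beta^{\bar G}$ has symbol
\[
\int e^{ik\cdot\zeta}\,e^{-\frac{D_{\bar G}(x,x+h\zeta)}{2t}}\Big(\frac{\iota(x+h\zeta)-\iota(x)}h\Big)^\beta\chi(h\zeta)\,\frac{d\mu}{dy}(x+h\zeta)\,d\zeta.
\]
This is Schwartz in $k$ and has an expansion in $h$. The same holds for $\cK_\beta^I$. The derivative of $\cK_\beta^G\phi$ in $G$, in the direction $u$, is
\[
-\tfrac14\sum_{i,j}\big(u_{ij}\,\cK^G_{\beta+e_i+e_j}\phi+\cK^G_{\beta+e_i+e_j}(u_{ij}\phi)\big),
\]
and its derivative in $\hat\nu$, in the direction $w$, is $\cK_\beta^G(\phi w)$. By Remark \ref{rem:structure} and the chain rule, $P$ and $B$ are finite sums of compositions of operators $\cK_\beta$ and multiplications by smooth functions with expansions in $h$. Each term of $B$ contains some $\cK_\beta$.

(2) Since principal symbols multiply, the principal symbols at $x$ are the Fourier multipliers obtained when $\Sigma$ is replaced by $T_x\Sigma$, and $\bar G$ and the density are frozen at $x$. In this flat problem only $u^\top$ enters, and $\ell_x^\eta$ depends only on $\eta^\top$. The multipliers are computed in Appendix \ref{appA}.

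(3) Apply Proposition \ref{prop:bias} to $\bar G+\epsilon u$ and differentiate in $\epsilon$.

(4) Work on $\Sigma_h$. Fix $x$, a unit normal vector $\eta$ at $x$, and any unit vector $\eta'$. Let a dot denote variation in a direction $u$ with $\sup|u|\le1$. Writing $\ell=\ell_x^\eta$ and $\ell'=\ell_x^{\eta'}$, we have
\begin{equation}\label{three}
-\tfrac12(Pu)(x)(\eta,\eta')=\dot\Gamma_2(\ell,\ell')(x)+\Gamma_2(\ell,\dot\ell')(x)+\Gamma_2(\dot\ell,\ell')(x).
\end{equation}
Say that a function of $z$ is $O^*(\epsilon)$ if it is bounded by $C\epsilon(1+\|z-x\|)^C$. By Gaussian decay, $\Gamma_2$ and $\dot\Gamma_2$ at $x$ are bounded on $O^*(1)$ functions. Both $\ell'$ and $\dot\ell'$ are $O^*(1)$.

On $\Sigma$, the function $\ell_x^\eta(z)$ is smooth and vanishes both at $t=0$ and at $z=x$, by Proposition \ref{prop:bias}. After rescaling this gives $\ell=O^*(h^2)$, so the first two terms of \eqref{three} are $O(h^2)$.

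Next, $|\langle\eta,w-x\rangle|\le Ch\|w-x\|^2$ on $\Sigma_h$, so $\dot\ell=O^*(h)$. In normal coordinates at $x$, the Gaussian kernels and the function $\ell'$ agree with their flat counterparts up to terms of order $h$. In flat space $\Gamma_2(\phi,\ell')=0$ for every $\phi$, by \eqref{null} below. Hence $\Gamma_2(\phi,\ell')(x)=O(h)$ for $\phi=O^*(1)$, and the third term is also $O(h^2)$.

We have shown that $\sup|(Pu)^\perp|\le Ch^2\sup|u|$. Taking for $u$ a cutoff times $e^{ik\cdot y/h}$ proves (4).
\end{proof}

For $k\ne0$, decompose $E^\top$ orthogonally into
\[
E_0=\{A:Ak=0\},\quad E_1=\{k\otimes e+e\otimes k:e\perp k\},\quad E_2=\R\,k\otimes k,
\]
with projections $\pi_0,\pi_1,\pi_2$. The spaces $E_1$ and $E_2$ are the shear waves and the compression waves. Substituting in \eqref{M} gives
\begin{equation}\label{tri}
M=\lambda_0\pi_0+\lambda_1\pi_1+\lambda_2\pi_2+\pi_2M\pi_0,\qquad|\pi_2M\pi_0|\le C\min(\kappa,1),
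\end{equation}
where
\begin{align}
\lambda_0&=1-q^2,\qquad\lambda_1=1-q^2-\kappa q=2q\big(\sinh\tfrac\kappa2-\tfrac\kappa2\big),\notag\\
\lambda_2&=1-q^2-2\kappa q+\tfrac12\kappa q(1+q)\big[\alpha(1+q)-1+(1-\alpha q)\kappa\big]\label{l2a}\\
&=\tfrac12\kappa q(1+q)(1+q-\kappa q)\big(\alpha-\varphi(\kappa)\big).\label{l2b}
\end{align}

\begin{lemma}\label{lem:sign}
We have $\lambda_0\asymp\min(\kappa,1)$ and $\lambda_1\asymp\min(\kappa^3,1)$. If $\alpha>\alpha_c$, then $\lambda_2\asymp\min(\kappa,1)$. If $\alpha<\alpha_c$, then
\[
\omega:=\max_\kappa\,(-\lambda_2)>0,
\]
and $b(k)\ne0$ wherever $\lambda_2<0$.
\end{lemma}

\begin{proof}
All three eigenvalues tend to $1$ as $\kappa\to\infty$, and $1+q-\kappa q\ge1-2e^{-3/2}>0$. With \eqref{l2b} this gives everything except the last statement. If $b(k)=0$ and $k\neq0$, then $\alpha q=1$, and \eqref{l2a} becomes $\lambda_2=\lambda_1+\frac12\kappa(1-q)>0$.
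\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Let $\alpha>\alpha_c$, and let $P=P(s)$, $s\in[0,T]$, be as in Proposition \ref{prop:lin}. There is $C$, independent of small $t$, such that every solution of $\partial_su=t^{-1}Pu$ satisfies
\[
\|u(s)\|_2\le C\|u(s')\|_2,\qquad0\le s'\le s\le T.
\]
\end{lemma}

We prove Lemma \ref{lem:stab} in Appendix \ref{appB}.

\section{Convergence of coarse Ricci flow to actual Ricci flow}\label{convergence}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Take $\bar G$ from Lemma \ref{lem:approx}, with $J$ so large that its residual is $O(t^2)$ in the norm $\|\cdot\|_2$. Work on the event of Lemma \ref{lem:sample}, on which $\|w_n\|_2^-\le C\varepsilon_nt^2$.

By Lemma \ref{lem:tame}, equation \eqref{Gflow} is an ordinary differential equation in $H^m$. Its solution continues as long as $u=G-\bar G$ stays in a fixed small ball. There
\[
\partial_su=t^{-1}Pu+\rho,\qquad u(0)=0,\qquad\|\rho\|_2\le C\big(t^{-1}\|u\|_2^2+\varepsilon_nt\big).
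\]
Put $y(s)=\sup_{s'\le s}t^{-1}\|u(s')\|_2$. Lemma \ref{lem:stab} and Duhamel's formula give
\[
y\le C_1(y^2+\varepsilon_n).
\]
Once $4C_1^2\varepsilon_n<1$, continuity forces $y\le2C_1\varepsilon_n$. So the solution exists on $[0,T]$, and $\sup|u|\le C\varepsilon_nt$.

It follows that $G=G_*+O(t)$ uniformly. By \eqref{fourth},
\[
D_s(x,y)=d^2_{g(s)}(x,y)+O\big(t\|x-y\|^2+\|x-y\|^4\big).
\]
Since $d_{g(s)}(x,y)\asymp\|x-y\|$, this proves \eqref{convD}. By Lemma \ref{lem:tame},
\[
\sup\big|R_t(G,\mu_n)-R_t(\bar G,\mu)\big|\le Ct^{-1}\big(\|u\|_2+\|w_n\|_2^-\big)\le C\varepsilon_n.
\]
Proposition \ref{prop:bias} gives $R_t(\bar G,\mu)=\Ric_\alpha(g(s))+O(t)$, and \eqref{convR} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:GH}]
By \eqref{convD}, every edge path from $x$ to $y$ has length at least $(1-Ct)d_{g(s)}(x,y)$. Conversely, divide a minimizing geodesic of $g(s)$ into $O(1/h)$ arcs of Euclidean length at most $h/2$. Move each division point by $o(h)$ to a sample point. This gives an edge path of length at most $d_{g(s)}(x,y)+o(1)$. The sample becomes dense, and $g(s)$ is isometric to $\tilde g(s)$.
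\end{proof}

\section{Instability below the threshold}\label{instability}

Fix a quantization $\Op$ by charts and cutoffs, with $\Op(1)=1$, which uses only one chart near some point $o\in\Sigma$. Write $|a|$ for a sufficiently strong fixed seminorm of a symbol $a$. On $\Sigma_h$, a Schwartz symbol gives a kernel that decays rapidly with all its derivatives. So $\Op(a)$ has norm at most $C|a|$ on $H_\infty$, and also from $H_\infty^-$ to $H_\infty$ if $a$ is Schwartz. By the composition formula,
\begin{equation}\label{comp}
\|\Op(a)\Op(a')-\Op(aa')\|\le Ch\,|a|\,|a'|
\end{equation}
on $H_\infty$, and also from $H_\infty^-$ to $H_\infty$ if $a'$ is Schwartz.

\begin{proof}[Proof of Theorem \ref{thm:inst}]
Let $\omega$ be as in Lemma \ref{lem:sign}, and work on the event of Lemma \ref{lem:sample}. We use the fast time $\tau=s/t\in[0,\tau_1]$, where
\[
\sigma e^{\omega\tau_1}=\log^2n,\qquad\text{so that}\qquad\tau_1=\frac{2-\gamma d}{4\omega}\log n+O(\log\log n).
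\]
The sign $\lesssim$ means inequality up to a constant times a power of $\log n$. Both $h$ and $\sigma$ are negative powers of $n$. The symbols $M$ and $b$ refer to the induced metric.

\smallskip
\emph{Step 1: the equation for the error.} Apply Proposition \ref{prop:bias} with $s$ as a parameter. For any $J$ we can then choose recursively the coefficients of $\bar G=I+\sum_{j=1}^Js^jG_j(t,x)$, smooth up to $t=0$, so that $\partial_s\bar G+2R_t(\bar G,\mu)=O(s^J)$. Take $J$ so large that $(t\tau_1)^J\le\sigma^2$. By Lemma \ref{lem:tame}, as long as $u=G-\bar G$ is small in $H_\infty$,
\begin{equation}\label{fast}
\partial_\tau u=Pu+Bw_n+\rho,\qquad u(0)=0,\qquad\|\rho\|_\infty\le C\big(\|u\|_\infty^2+\sigma^2\log^2n\big).
\end{equation}
Since $\bar G=I+O(t\log n)$, Lemma \ref{lem:tame} and Proposition \ref{prop:lin} give $P=-\Op(M)+O(h)$ and $B=\Op(b)+O(h)$ in the operator norms above.

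\smallskip
\emph{Step 2: the propagator.} By \eqref{tri}, $|e^{-\tau M}|\le C(1+\tau)^Ce^{\omega\tau}$. By \eqref{comp}, the operator $\Op(e^{-(\tau-\tau')M})$ solves the equation $\partial_\tau U=PU$ with an error $\lesssim he^{\omega(\tau-\tau')}$. Let $U(\tau,\tau')$ be the true propagator, and put $K=\sup e^{-\omega(\tau-\tau')}\|U(\tau,\tau')\|$. Duhamel's formula gives $K\lesssim1+hK$, so $K\lesssim1$. Using the formula once more,
\begin{equation}\label{U}
\begin{gathered}
\|U(\tau,\tau')-\Op(e^{-(\tau-\tau')M})\|\lesssim he^{\omega(\tau-\tau')},\\
\|U(\tau,\tau')\|\le C(1+\tau-\tau')^Ce^{\omega(\tau-\tau')}.
\end{gathered}
\end{equation}

\smallskip
\emph{Step 3: the linear response.} Let $v(\tau)=\int_0^\tau U(\tau,\tau')Bw_n\,d\tau'$. Choose smooth cutoffs $\chi(\kappa)$ and $\tilde\chi(\kappa)$ supported in $\{-\lambda_2>\frac45\omega\}$, with $\chi=1$ on $\{-\lambda_2\ge\frac9{10}\omega\}$ and $\tilde\chi\chi=\chi$. Put
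\[
v^+(\tau)=\Op(b_\tau)w_n,\qquad b_\tau=-\chi\,\lambda_2^{-1}e^{-\tau\lambda_2}\,b.
\]
Since $Mb=\lambda_2b$, the symbol $\int_0^\tau e^{-\tau'M}b\,d\tau'-b_\tau$ has seminorm $\lesssim e^{9\omega\tau/10}$. Thus, for some $c>0$ and all large $n$,
\begin{equation}\label{vv}
\|v-v^+\|_\infty\lesssim\sigma\big(he^{\omega\tau}+e^{9\omega\tau/10}\big),\quad\text{so}\quad
\|v-v^+\|_\infty\le n^{-c}e^{-\frac34\omega(\tau_1-\tau)}.
\end{equation}
For $\tau\le\tau'\le\tau_1$ we have $b_\tau=\big(\tilde\chi e^{(\tau'-\tau)\lambda_2}\big)b_{\tau'}$. The first factor is Schwartz, with seminorm at most $Ce^{-\frac34\omega(\tau'-\tau)}$. Bounded functions lie in $H_\infty^-$, so \eqref{comp} gives
\begin{equation}\label{back}
\|v^+(\tau)\|_\infty\le Ce^{-\frac34\omega(\tau'-\tau)}\big(\sup|v^+(\tau')|+n^{-c}\big).
\end{equation}
Here $|v^+|$ is the pointwise operator norm of the form $v^+\in E^\top$.

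\smallskip
\emph{Step 4: the noise excites the growing waves.} We have
\[
\tr v^+(\tau_1)(o)=\frac1n\sum_{i\le n}\big(Y(x_i)-\mathbb EY\big).
\]
In the chart at $o$, the function $Y(y)$ is a cutoff times $h^{-d}\Phi((o-y)/h)$, where $\Phi$ is the inverse Fourier transform of $\tr b_{\tau_1}(o,\cdot)$. Every Schwartz seminorm of $\Phi$ is $\lesssim e^{\omega\tau_1}$.

On a shell of width $c/\tau_1$ about a sphere where $-\lambda_2=\omega$, Lemma \ref{lem:sign} gives $|\tr b_{\tau_1}|\ge ce^{\omega\tau_1}$. By Plancherel's theorem,
\[
\mathbb EY^2\ge c\,h^{-d}e^{2\omega\tau_1}/\tau_1,\qquad|\mathbb EY|\lesssim e^{\omega\tau_1},\qquad\sup|Y|\lesssim h^{-d}e^{\omega\tau_1}.
\]
So the standard deviation of $\tr v^+(\tau_1)(o)$ is at least $c\sigma e^{\omega\tau_1}\tau_1^{-1/2}$, which tends to infinity. Also $\sup|Y|/\sqrt{n\operatorname{Var}Y}\lesssim\sigma\to0$, so Lindeberg's central limit theorem applies. Hence $\sup|v^+(\tau_1)|\ge1$ with probability tending to one. We assume this from now on.

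\smallskip
\emph{Step 5: the nonlinear flow.} Let $0<\delta<1/4$, and let $\tau_*\le\tau_1$ be the first time at which $\sup|v^+|=4\delta$. Since $\|v^+(\tau)\|_\infty\lesssim\sigma e^{\omega\tau}$, we have $\tau_*=\tau_1-O(\log\log n)$. So $s_n=t\tau_*$ has the stated form.

Put $\beta(\tau)=e^{-\frac34\omega(\tau_*-\tau)}$. By \eqref{vv} and \eqref{back}, $\|v\|_\infty\le C_1\delta\beta$ on $[0,\tau_*]$ for large $n$, with $C_1$ independent of $\delta$. As long as $\|u\|_\infty\le2C_1\delta\beta$, equations \eqref{fast} and \eqref{U} give
\begin{align*}
\|u-v\|_\infty(\tau)&\le C\delta^2\int_0^\tau e^{\frac54\omega(\tau-\tau')}\beta(\tau')^2\,d\tau'+n^{-c}\beta(\tau)\\
&\le(C_2\delta^2+n^{-c})\,\beta(\tau).
\end{align*}
If $\delta$ is fixed small enough, this improves the assumed bound. The solution therefore exists up to $\tau_*$, and
\[
\|u(\tau_*)-v^+(\tau_*)\|_\infty\le C_2\delta^2+o(1).
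\]

Choose a point $x_*$ and a unit tangent vector $e$ with $|v^+(\tau_*)(x_*)(e,e)|=4\delta$. The sample is $o(h)$-dense. So there are distinct sample points $x,y$ within $o(h)$ of $x_*$ such that $(y-x)/\|y-x\|=e+o(1)$. Since $u$ is bounded in $C^1(\Sigma_h)$ and $\bar G=I+o(1)$,
\[
\Big|\frac{D_{s_n}(x,y)}{\|x-y\|^2}-1\Big|\ge4\delta-C\delta^2-o(1)\ge\delta.\qedhere
\]
\end{proof}

\appendix

\section{Gaussian integrals}\label{appA}

\subsection{The multipliers}
Take $t=1$, and let $\Sigma=\R^d$ with constant $G$ and constant density. Use coordinates in which $g$ is Euclidean. Then $p(x,\cdot)$ is the law of $x+V$, with $V$ a standard Gaussian vector, and $\ell_x^\eta(z)=\eta\cdot(z-x)$.

For affine $\ell$ we have $L\ell=0$. Moreover $\Gamma(L,\ell,\cdot)$ is a convolution operator, so it commutes with $L$. Therefore
\begin{equation}\label{null}
\Gamma_2(L,\ell,\phi)=0\qquad\text{for every }\phi\text{ of polynomial growth.}
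\end{equation}
In particular, the variation of the test function does not contribute to the first variation of $R_1$.

For any kernel $p$, let $c_1(x)$ and $c_2(x)$ be the integrals of $y-x$ and $(y-x)\otimes(y-x)$ against $p(x,dy)$. If $\ell$ is affine with gradient $\eta$, then
\begin{align*}
\Gamma_2(L,\ell,\ell)(x)={}&\int\big(c_2(y)-c_2(x)\big)(\eta,\eta)\,p(x,dy)\\
&-2\int\eta\cdot(y-x)\ \eta\cdot\big(c_1(y)-c_1(x)\big)\,p(x,dy).
\end{align*}
Vary $G$ by $Ae^{ik\cdot x}$ and the logarithm of the density by $re^{ik\cdot x}$. All first variations are multiples of $e^{ik\cdot x}$, and a dot will denote their value at $x=0$. We use
\[
\mathbb E\big[e^{ik\cdot V}F(V)\big]=q\,\mathbb EF(V+ik)
\]
for polynomials $F$, and write $a\odot a'=\frac12(a\otimes a'+a'\otimes a)$. The unperturbed $c_1$ and $c_2$ are constant, so
\begin{equation}\label{Rdot}
\dot R_1=(q-1)\dot c_2-2iq\,k\odot\dot c_1.
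\end{equation}

The exponent $-D_G(0,v)/2$ varies by $-\frac14(1+e^{ik\cdot v})A(v,v)$. Hence
\[
\dot\theta/\theta=qr-\tfrac14\big((1+q)\tr A-qA(k,k)\big).
\]
Up to an additive constant, the logarithm of the density of $p(0,dv)$ varies by
\[
-\tfrac14A(v,v)+e^{ik\cdot v}\big[r-\alpha\dot\theta/\theta-\tfrac14A(v,v)\big].
\]
At $v=V+ik$ the bracket equals $Z-\frac i2A(k,V)-\frac14(A(V,V)-\tr A)$, where
\[
Z=(1-\alpha q)r+\tfrac14\big[(\alpha(1+q)-1)\tr A+(1-\alpha q)A(k,k)\big].
\]
Now integrate against $v$ and $v\otimes v-I$, using $\mathbb E[(V\otimes V-I)A(V,V)]=2A$. We obtain
\[
\dot c_1=iq\big(Zk-\tfrac12Ak\big),\qquad
\dot c_2=-\tfrac12(1+q)A+q\,k\odot Ak-qZ\,k\otimes k.
\]
By \eqref{Rdot},
\[
\dot R_1=\tfrac12(1-q^2)A-q\,k\odot Ak+q(1+q)Z\,k\otimes k.
\]
Thus $-2\dot R_1=-M(k)A+r\,b(k)$, which completes the proof of Proposition \ref{prop:lin}(2).

\begin{remark}
\emph{In flat space $f_{x,y}$ is affine as well. By \eqref{null}, the same first variation is obtained if $f_{x,y}$ is used in place of $\ell_{x,y}$. So the growing waves for $\alpha<\alpha_c$ are not caused by linearizing the test functions.}
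\end{remark}

\subsection{Bounds for $\alpha_c$}
The function $\varphi$ is continuous, with $\varphi(0+)=1$ and $\varphi\to-\infty$ as $\kappa\to\infty$. Also
\[
\varphi(1)=\frac{4(1-\sinh\frac12)}{1+e^{-1/2}}>1.19.
\]
So the maximum in \eqref{alphac} is attained and exceeds $1.19$.

We have $\sinh(\kappa/2)\ge\kappa/2$ and $2/(1+q)=1+\tanh(\kappa/4)\le1+\kappa/4$. Therefore
\[
\varphi(\kappa)\le\frac{2-\frac34\kappa}{1+q-\kappa q}.
\]
The right side is less than $3/2$ exactly when $(\kappa-1)(2q-1)<1/3$. This product is positive only for $1<\kappa<2\log2$, and there it is less than $0.39\cdot0.22$. Hence $\alpha_c<3/2$.

\section{Proof of the Stability Lemma \ref{lem:stab}}\label{appB}

We regard $t^{-1}P$ as a bounded family of ordinary pseudodifferential operators of order two. We use the usual symbol classes $S^j=S^j_{1,0}$, the first two terms of the formulas for products, adjoints and changes of coordinates, and the $L^2$ boundedness of operators of order zero \cite[Section 18.1]{Hor}. The remainders in these formulas are uniformly bounded on bounded sets of symbols. Below, ``order zero'' means that the symbols are bounded in $S^0$, uniformly in $h$ and $s$. Inner products are taken in $L^2(\mu)$, with the fiber metric given by $g$ on $E^\top$ and a fixed one on $E^\perp$.

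\smallskip
\emph{Step 1: reduction to $L^2$.} Let $\Delta'$ be a fixed connection Laplacian that preserves $E^\top\oplus E^\perp$, and put $\Lambda=(1-t\Delta')^{m/2}$. By elliptic estimates on $\Sigma_h$,
\[
\|u\|_2\asymp h^{-d/2}\|\Lambda u\|_{L^2}.
\]
The operator $\Lambda P\Lambda^{-1}$ is semiclassical, with symbol $\sim\sum h^ja_j$ in the class $S^0$. It has properties (2) and (4) of Proposition \ref{prop:lin}, because $\Lambda$ has scalar principal symbol and preserves the splitting. It has property (3), because for smooth $u$ the functions $\Lambda^{\pm1}u$ have expansions in powers of $t$ beginning with $u$. So it suffices to prove an $L^2$ estimate for
\[
\partial_su=\cA u,\qquad\cA=t^{-1}\Lambda P\Lambda^{-1}.
\]

\smallskip
\emph{Step 2: the symbol of $\cA$.} For smooth $u$,
\[
t\cA u\sim\sum_{j,\beta}\frac{h^{j+|\beta|}}{\beta!}\,\partial_k^\beta a_j(x,0)\,(-i\partial)^\beta u.
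\]
By property (3), the terms with $j+|\beta|=2$ add up to $t\cA_0u^\top$, and
\begin{equation}\label{vanish}
\partial_k^\beta a_j(x,0)=0\qquad\text{if }j+|\beta|\in\{0,1,3\}.
\end{equation}

For $j\geq0$, let $\cS^j$ be the class of symbols which for $|\xi|\ge1$ have the form
\[
|\xi|^j\,F\big(x,\xi/|\xi|,r\big),\qquad r=h|\xi|.
\]
Here $F$ is smooth for $r\ge0$, is a symbol of order $-j$ as $r\to\infty$, and satisfies $\partial_rF=0$ at $r=0$. Such symbols are bounded in $S^j$. Their values at $h=0$ are homogeneous of degree $j$.

We have $\cS^j\cS^l\subset\cS^{j+l}$. The operations $\partial_x$ and $\xi_a\partial_{\xi_b}$ preserve $\cS^j$. For $j\ge1$, both $\partial_\xi$ and multiplication by a function homogeneous of degree $-1$ map $\cS^j$ to $\cS^{j-1}$.

By \eqref{vanish}, the local symbol of $\cA$ is $p_2+p_1$ modulo order zero, where
\[
p_2=h^{-2}a_0(x,h\xi)=-h^{-2}M(h\xi)\in\cS^2,\qquad p_1=h^{-1}a_1(x,h\xi)\in\cS^1.
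\]
At $h=0$ these are the two leading terms of the symbol of $u\mapsto\cA_0u^\top$. Write
\[
(\cA u)^\top=\cA'u^\top+\cA''u^\perp.
\]
Modulo order zero, the symbol of $\cA''$ lies in $\cS^1$ and vanishes at $h=0$. By property (4), $u\mapsto(\cA u)^\perp$ has order zero.

\smallskip
\emph{Step 3: a symmetrizer and a square root.} Let $\Pi_0$ be a classical operator of order zero on $E^\top$ with principal symbol $\pi_0$, smooth in $s$ and independent of $h$. For a large constant $K$, put
\[
S=1+K\,\Pi_0^*\Pi_0,\qquad H(k)=\operatorname{Re}\big((1+K\pi_0)M(k)\big),
\]
where $\operatorname{Re}$ denotes the self-adjoint part. By \eqref{tri}, $H$ preserves $E_1$ and $E_0\oplus E_2$, and $H=\lambda_1$ on $E_1$. By Lemma \ref{lem:sign} we can fix $K$ so that
\[
H\ge c\min(\kappa,1)\qquad\text{on }E_0\oplus E_2.
\]
This is the only place where $\alpha>\alpha_c$ is used.

Put $\varsigma=h^{-1}H(h\xi)^{1/2}$, so that $\kappa=r^2$. On $E_0\oplus E_2$, the matrix $H/\kappa$ is a smooth positive definite function of $(x,\xi/|\xi|,\kappa)$ up to $\kappa=0$. The function $\lambda_1/\kappa^3$ is also smooth and positive up to $\kappa=0$. Moreover $H\to1+K\pi_0$ rapidly as $\kappa\to\infty$. Consequently
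\begin{equation}\label{root}
\varsigma=\frac{|\xi|}{(1+r^2)^{1/2}}F'\ \text{ on }E_0\oplus E_2,\qquad
\varsigma=\frac{|\xi|\,r^2}{(1+r^2)^{3/2}}F''\ \text{ on }E_1,
\end{equation}
where $F'$, $F''$ and their inverses lie in $\cS^0$. In particular $\varsigma\in\cS^1$. Let $Q$ be its quantization by a fixed system of charts and cutoffs. The local symbols of $Q$ lie in $\varsigma+\cS^0$, modulo a bounded subset of $S^{-1}$.

We will use the following consequence of \eqref{root}. Let $O$ be an operator with values in $E^\top$, whose symbol modulo order zero is $f\in\cS^1$. Then
\begin{equation}\label{divide}
\pi_1f|_{h=0}=0\quad\Longrightarrow\quad|\langle Ov,u\rangle|\le C\|v\|\big(\|Qu\|+\|u\|\big).
\end{equation}
Indeed, $|\xi|^{-1}\pi_1f$ vanishes to second order at $r=0$, by the definition of $\cS^1$. So $\varsigma^{-1}f$ is bounded in $S^0$. Hence $O=Q^*O_1+O_2$ with $O_1$ and $O_2$ of order zero.

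\smallskip
\emph{Step 4: the first order error on shear waves.} Put
\[
\mathcal E=\operatorname{Re}(S\cA')+Q^*Q.
\]
The terms of order two cancel. By the rules in Step 2, the symbol of $\mathcal E$ modulo order zero is some $e\in\cS^1$. Its value at $h=0$ is the principal symbol of the classical first order operator
\[
\mathcal E_0=\operatorname{Re}(S\cA_0)+Q_0^*Q_0,\qquad Q_0=Q|_{h=0}.
\]
We claim that
\begin{equation}\label{key}
\pi_1\,e|_{h=0}\,\pi_1=0.
\end{equation}

Let $d_\mu^*$ be the adjoint of the exterior derivative with respect to $g$ and $\mu$. For a section $u$ of $E^\top$, set
\[
W(u)=\big(d_\mu^*d\,(1-\Delta_g)^{-2}\dv u\big)^\sharp,\qquad\Pi u=-\cL_{W(u)}g.
\]
The operator $W$ has order $-1$. Its principal symbol sends $u$ to $i|\xi|^{-2}$ times the component of $u\xi$ orthogonal to $\xi$. So $\Pi$ has order zero and principal symbol $\pi_1$.

Since $(d_\mu^*)^2=0$, we have $\dv_\mu W(u)=0$. Equation \eqref{gauge} then gives
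\[
\cA_0\Pi u=2\cL_{W(u)}\Ric_\alpha(g),
\]
so $\cA_0\Pi$ has order zero. By \eqref{root}, $\varsigma|_{h=0}\,\pi_1=0$, so $Q_0\Pi$ has order zero too. Therefore
\[
\Pi^*\mathcal E_0\Pi=\operatorname{Re}(\Pi^*S\cA_0\Pi)+(Q_0\Pi)^*(Q_0\Pi)
\]
has order zero. This proves \eqref{key}.

\smallskip
\emph{Step 5: the energy inequality.} Write $e=f_1+f_2^*$, with
\[
f_1=(1-\pi_1)e+\pi_1e\pi_1,\qquad f_2=(1-\pi_1)e^*\pi_1.
\]
By \eqref{key}, estimate \eqref{divide} applies to $f_1$ and $f_2$. By Step 2 it applies to $S\cA''$ as well. Hence
\[
|\langle\mathcal Eu^\top,u^\top\rangle|+|\langle S\cA''u^\perp,u^\top\rangle|\le C\|u\|\big(\|Qu^\top\|+\|u\|\big).
\]
The energy $\mathcal N=\langle Su^\top,u^\top\rangle+\|u^\perp\|^2$ is comparable to $\|u\|^2$. The $s$-derivatives of $S$ and of the inner product are bounded, and so is $u\mapsto(\cA u)^\perp$. Thus, along a solution,
\[
\tfrac12\,\partial_s\mathcal N\le-\|Qu^\top\|^2+C\|u\|\big(\|Qu^\top\|+\|u\|\big)\le C'\mathcal N.
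\]
Gronwall's inequality completes the proof.\qed

\end{document}
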